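# Blind Deconvolution in Quantum Optics: Provable Wavefunction Tomography under Unknown, Drifting Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Homodyne detection samples the quadrature distributions of a state of light, and a real detector adds noise to every sample. Existing guarantees for removing this noise require its distribution to be known. We prove that for pure states this knowledge is unnecessary. Suppose that the noise does not depend on the measurement phase and that its characteristic function vanishes on no interval. Then the noisy distributions determine the wavefunction among all $L^2$ functions and all noise distributions. The only exceptions are the displaced number states of a single mode. For two or more modes there are none. The proof shows, by reflection in several complex variables, that a quotient of matrix coefficients is rational. As a consequence, minimizing the max-sliced Wasserstein-1 distance jointly over the wavefunction and the noise drives the fidelity to one, even if the noise drifts adversarially. On finite-dimensional models, finitely many phases suffice and the infidelity after $N$ shots is $O(1/N)$.

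## 1 Introduction

Homodyne tomography is the standard method for certifying non-classical states of light (Vogel & Risken, 1989; Lvovsky & Raymer, 2009). Its data are always blurred. After rescaling, photon loss adds Gaussian noise to each outcome (Leonhardt & Paul, 1993). The electronics add further noise, which need not be Gaussian, centered or stationary. The blur damps the interference fringes that the experiment is meant to exhibit, and a calibration made before a long run may be wrong by its end.

The statistical theory of this problem assumes Gaussian noise of known variance (Butucea et al., 2007; Aubry et al., 2009). An unknown detector can be handled with known probe states (Řeháček et al., 2010). Self-calibrating and blind tomography avoid such probes, but concern finite-dimensional systems with finitely many calibration parameters (Brańczyk et al., 2012; Roth et al., 2023). In classical statistics, Gassiat et al. (2022) deconvolve noise of unknown distribution when the signal has dependent coordinates and tails lighter than Gaussian. Their theorem does not apply here: conjugate quadratures are not observed jointly, and by Hardy's uncertainty principle they cannot both have such tails.

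Our starting point is an observation of Kajisa (2026a). That paper fits a neural wavefunction to noisy data with the max-sliced Wasserstein-1 (MSW1) loss and finds numerically that the fringes survive, although the fit contains no noise model. Its Remark 2.13 credits this in part to the purity constraint, as a heuristic outside the scope of its theory. A sequel bounds the infidelity by the loss for exact, noiseless distributions (Kajisa, 2026b). This leaves a basic question: does purity by itself separate a state from noise that nobody has measured?

**Contributions.** We answer this question and determine all exceptions.

1° **Identifiability under Unknown Noise.** Every pure state, other than a displaced number state of one mode, is determined by its noisy quadrature distributions (Theorem 2.5). Neither the target nor its competitors need any decay, smoothness or energy bound. For a single-mode superposition of finitely many number states, the efficiency may be unknown too (Theorem 2.7).

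2° **Consistency under Drift.** We introduce a blind MSW1 loss. With randomized phases, any estimator that makes this loss small has fidelity tending to one. The noise may depend arbitrarily on the past of the experiment (Theorem 2.9).

3° **A Fidelity Guarantee.** On finite-dimensional models, the infidelity is at most a constant times the squared sum of the attained loss and the sampling error (Theorem 2.10). This gives the type of bound requested in Kajisa (2026a, Section 5), with unknown noise and finitely many phases.

## 2 Preliminaries and Main Results

### 2.1 Slices and characteristic functions

A pure state of $n$ modes is a unit vector of $L^2(\mathbb R^n)$. Inner products are antilinear in the first argument, and $x\cdot y=\sum_jx_jy_j$. The displacement operators are $D(\alpha)=\exp(\alpha\cdot a^\dagger-\bar\alpha\cdot a)$ for $\alpha\in\mathbb C^n$. A trace-class operator $S$ has the characteristic function $\chi_S(\alpha)=\operatorname{tr}(SD(\alpha))$, which is the Fourier transform of its Wigner function. We write $\chi_\psi$ when $S=|\psi\rangle\langle\psi|$. Parseval's identity (Werner, 1984) states that

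$$\operatorname{tr}(ST)=\pi^{-n}\int_{\mathbb C^n}\chi_S(-\alpha)\chi_T(\alpha)\,d\alpha. \tag{1}$$

In particular, $\chi_S$ determines $S$.

A measurement setting is a point $\theta$ of the unit sphere $\mathbb S\subset\mathbb C^n$. It specifies the mode and the phase of the local oscillator, and for $n=1$ it is just a phase in $[0,2\pi)$. The slice $P_{\psi,\theta}$ is the distribution of the quadrature $(\theta\cdot a^\dagger+\bar\theta\cdot a)/\sqrt2$ in the state $\psi$. With $\hat\mu(t)=\int e^{itx}d\mu(x)$, we have

$$\hat P_{\psi,\theta}(t)=\chi_\psi(it\theta/\sqrt2). \tag{2}$$

**Definition 2.1** (Exceptional states). A pure state is *exceptional* if $n=1$ and it equals $D(z)|k\rangle$ up to a phase, for some $z\in\mathbb C$ and some number state $|k\rangle$, $k\ge0$.

### 2.2 Blind tomography of quantum optical wavefunctions

Let $\phi$ be the target. As in Kajisa (2026a), the outcomes are rescaled by the known factor $1/\sqrt\eta$, where $\eta$ is the efficiency. At the setting $\theta$ they then have distribution $P_{\phi,\theta}*\mu$. We treat the probability measure $\mu$ as unknown.

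**Assumption 2.2** (No blind frequency band). The function $\hat\mu$ does not vanish identically on any open interval.

This holds for every infinitely divisible law. By analyticity, it also holds for every law with a finite exponential moment.

For probability measures on $\mathbb R$, let $W_1$ be the $L^1$ distance between their distribution functions. The quantile coupling gives

$$|\hat P(t)-\hat Q(t)|\le|t|\,W_1(P,Q). \tag{3}$$

**Definition 2.3** (Blind MSW1 loss). For a finite set $\Theta\subset\mathbb S$ and data distributions $(Q_\theta)_{\theta\in\Theta}$, put

$$\mathcal L_\Theta(\psi):=\inf_\nu\ \max_{\theta\in\Theta}W_1\big(P_{\psi,\theta}*\nu,\ Q_\theta\big), \tag{4}$$

where $\nu$ ranges over all probability measures on $\mathbb R$.

The minimization over $\nu$ is convex. Fixing $\nu=\delta_0$ gives the loss of Kajisa (2026a).

### 2.3 Main results

Comparing two settings eliminates the noise, as in the cross-relation method of blind channel identification (Xu et al., 1995). We say that $S$ and $T$ satisfy the *cross relation* if

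$$\chi_S(\alpha)\chi_T(\alpha')=\chi_T(\alpha)\chi_S(\alpha')\qquad\text{whenever }|\alpha|=|\alpha'|. \tag{5}$$

The core of the paper is the solution of this equation for pure states, together with its linearization.

**Lemma 2.4** (Rigidity). *Let $\phi,\psi$ be unit vectors of $L^2(\mathbb R^n)$, and let $S=|\phi\rangle\langle\phi|$.*

*(a) If (5) holds with $T=|\psi\rangle\langle\psi|$, then either $\psi\in\mathbb C\phi$, or both states are exceptional with the same displacement.*

*(b) If (5) holds with $T=|\psi\rangle\langle\phi|+|\phi\rangle\langle\psi|$, then $\psi\in\mathbb C\phi$.*

Part (a) yields our main theorem.

**Theorem 2.5.** *Let $\phi,\psi$ be unit vectors of $L^2(\mathbb R^n)$. Let $\mu$ satisfy Assumption 2.2, and let $\nu$ be any probability measure. Suppose that*

$$P_{\psi,\theta}*\nu=P_{\phi,\theta}*\mu\qquad\text{for all }\theta\in\mathbb S. \tag{6}$$

*Then $\psi=e^{i\gamma}\phi$ for some $\gamma\in\mathbb R$, unless $n=1$ and, up to phases, $\phi=D(z)|k\rangle$ and $\psi=D(z)|l\rangle$.*

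**Remark 2.6** (Sharpness). Every listed exception occurs. The slice $P_k$ of $|k\rangle$ does not depend on $\theta$, so (6) holds with $\mu=P_l$ and $\nu=P_k$.

Purity is necessary. Displacing $\phi$ by an isotropic Gaussian vector gives a mixed state whose noiseless slices are those of $\phi$ with Gaussian noise.

The noise also cannot be allowed to depend freely on $\theta$. Otherwise $\mu_\theta=P_{\psi,\theta}$ and $\nu_\theta=P_{\phi,\theta}$ would confuse any two states.

An unknown efficiency leaves an unknown factor $g>0$ in the rescaling. For a dense set of single-mode targets, the data determine this factor as well.

**Theorem 2.7.** *Let $n=1$, let $\phi$ be a finite superposition of at least two number states, and let $\mu$ satisfy Assumption 2.2. Let $\psi$ be any pure state, $\nu$ any probability measure, and $g>0$. If (6) holds with $P_{\psi,\theta}$ replaced by its image under $x\mapsto gx$, then $g=1$ and $\psi=e^{i\gamma}\phi$.*

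We now turn to finitely many shots.

**Assumption 2.8** (Random settings, drifting noise). The set $\Theta$ is finite and $\Theta=-\Theta$. Shot $i$ records $\theta_i$ and $Y_i=X_i+Z_i$. Conditionally on $Z_i$ and on all variables of earlier shots, $\theta_i$ is uniform on $\Theta$ and $X_i$ has law $P_{\phi,\theta_i}$. There are constants $c_0,M_0>0$, independent of $i$ and of the number of shots $N$, such that $\mathbb E\,e^{c_0|Z_i|}\le M_0$.

The $Z_i$ need not be independent, identically distributed or centered. Their empirical distribution need not converge, and the estimator does not use $c_0$ or $M_0$. In (4) we take $Q_\theta=Q_{\theta,N}$, the empirical distribution of the outcomes at setting $\theta$ (or $\delta_0$ if there are none). We call $\Theta$ *$\delta$-dense* if every point of $\mathbb S$ lies within distance $\delta$ of it.

**Theorem 2.9.** *Let $\phi$ be non-exceptional, with $\sup_\theta\int|x|^3dP_{\phi,\theta}<\infty$. Suppose that Assumption 2.8 holds with $\delta_N$-dense sets $\Theta_N$, where $\delta_N\to0$ and $|\Theta_N|=o(\sqrt N)$. Then $\mathcal L_{\Theta_N}(\phi)\to0$ in probability. Moreover, every sequence of pure-state estimators $\psi_N$ with $\mathcal L_{\Theta_N}(\psi_N)\to0$ in probability satisfies*

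$$|\langle\psi_N,\phi\rangle|^2\to1\quad\text{in probability.}$$

No photon-number cutoff or regularization is needed here. Restricting to a finite-dimensional model gives a rate.

**Theorem 2.10.** *Let $E\subset L^2(\mathbb R^n)$ be a finite-dimensional subspace in which every slice of every state has a finite exponential moment. There is $\delta>0$ such that the following holds for every finite $\delta$-dense set $\Theta$ and every non-exceptional state $\phi\in E$. For each $b>0$ there is a constant $C$ such that*

$$1-|\langle\psi,\phi\rangle|^2\le C\Big(\mathcal L_\Theta(\psi)+\max_{\theta\in\Theta}W_1(Q_\theta,\,P_{\phi,\theta}*\mu)\Big)^2 \tag{7}$$

*for all states $\psi\in E$, all data $(Q_\theta)$, and all $\mu$ with $\int|x|\,d\mu\le b$.*

*Consequently, under Assumption 2.8, a state that minimizes $\mathcal L_\Theta$ over $E$ to within $N^{-1/2}$ has infidelity $O_{\mathbb P}(1/N)$. If $n=1$ and $E=\operatorname{span}\{|0\rangle,\dots,|d\rangle\}$, the density condition can be replaced by $|\Theta|\ge2d+1$.*

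**Remark 2.11.** In the last case, $d+1$ phases in $[0,\pi)$ and their opposites suffice. Calibrated tomography of density matrices with this cutoff also uses $d+1$ phases (Leonhardt & Munroe, 1996). The constant $C$ depends on $E,\Theta,\phi,b$ and is not explicit. Both theorems certify any state of small loss, however it was found. They do not assert that gradient descent finds one.

## 3 Example: Tomography of the Two-Mode Cat State

The two-mode cat state of Kajisa (2026a), with amplitude $\beta>0$, has Bargmann function proportional to $\cosh(\beta(z_1+z_2)/\sqrt2)$. Its center-of-mass mode has Bargmann function proportional to $\cosh(\beta z)$. This function has infinitely many zeros, so that mode is not exceptional. Theorems 2.5, 2.9 and 2.10 therefore apply to it at every efficiency $\eta>0$, with unknown electronic noise on top of the loss.

The circuit in that paper has a separate detector on each output, and the noises of such detectors may be correlated. Our method covers this arrangement for most states.

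**Proposition 3.1.** *Suppose that each of the $n$ modes is measured at its own phase, and that the vector of outcomes is corrupted by additive noise. Let the noise law $\mu$ on $\mathbb R^n$ be independent of the phases, with $\hat\mu\ne0$ on a dense set. Let $F$ be the Bargmann function of $\phi$, and suppose that none of the functions $\partial_jF/F$ is rational. Then the noisy joint distributions determine $\phi$, up to a phase, among all pure states and all phase-independent noise laws.*

For the two-mode cat, both functions $\partial_jF/F$ are nonzero multiples of $\tanh(\beta(z_1+z_2)/\sqrt2)$, so the proposition applies.

Cat states also show why Lemma 2.4 is delicate. For large $\beta$, the characteristic function of a single-mode cat consists of a central peak and two distant peaks. Changing its sign outside a circle turns the even cat into the odd cat, up to an exponentially small error. Thus (5) has very accurate approximate solutions with orthogonal states.

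## 4 Conclusion and Open Problems

Purity determines a wavefunction from homodyne data with unknown additive noise, apart from the displaced number states of one mode. The blind MSW1 loss turns this fact into fidelity guarantees that survive drift.

Three questions remain open. The first is whether Theorem 2.7 extends to every state that is neither Gaussian nor exceptional. The second is whether unknown phase jitter of the local oscillator can be removed at the same time. The third is the optimal rate over infinite-dimensional classes of states.

## A Proof of Main Results

### A.1 A holomorphic kernel

We use the Bargmann representation (Folland, 1989). Vectors are entire functions on $\mathbb C^n$, with $\|F\|^2=\pi^{-n}\int|F|^2e^{-|z|^2}dz$ and $|F(z)|\le\|F\|e^{|z|^2/2}$. Number states are monomials. The exponentials span a dense subspace, and $\langle e^{a\cdot z},e^{b\cdot z}\rangle=e^{\bar a\cdot b}$. Displacements act by

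$$D(\alpha)F(z)=e^{-|\alpha|^2/2+\alpha\cdot z}F(z-\bar\alpha).$$

For a unitary matrix $M$, put $\Gamma(M)F(z)=F(M^\top z)$. This operator is unitary, and $\Gamma(M)D(\alpha)\Gamma(M)^*=D(M\alpha)$. For a scalar $|q|\le1$, the operator $\Gamma(q)F(z)=F(qz)$ is a contraction that is strongly continuous in $q$.

Write $G^\sharp(u)=\overline{G(\bar u)}$, and define

$$K_{G,F}(u,q,v):=\sum_{k\in\mathbb N_0^n}\frac{q^{|k|}}{k!}\,\partial^kG^\sharp(u)\,\partial^kF(v). \tag{8}$$

For $0<s<1$ we have $\sum_ks^{|k|}|\partial^kF(v)|^2/k!=\|F(v+\sqrt s\,\cdot)\|^2\le C\|F\|^2$, locally uniformly in $v$. By Cauchy–Schwarz, (8) is holomorphic for $u,v\in\mathbb C^n$ and $|q|<1$, and it is continuous in $F$ and $G$. For polynomials the sum is finite and makes sense for all $q$. At $q=1$ it is then the ambiguity polynomial of Bonami et al. (2007).

For a finite-rank operator $J$, define $K[J]$ by linearity from $K[\,|F\rangle\langle G|\,]=K_{G,F}$. Then, for $x,y\in\mathbb C^n$ and $|q|<1$,

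$$\operatorname{tr}\big(D(x)^*\Gamma(q)D(y)J\big)=e^{q\bar x\cdot y-(|x|^2+|y|^2)/2}\,K[J](qy-x,\ q,\ q\bar x-\bar y). \tag{9}$$

By density it suffices to check this for $G=e^{a\cdot z}$ and $F=e^{b\cdot z}$. In that case $K_{G,F}=e^{\bar a\cdot u+b\cdot v+q\bar a\cdot b}$, and both sides equal

$$\exp\big(-(|x|^2+|y|^2)/2-\bar a\cdot x-b\cdot\bar y+q(\bar x+\bar a)\cdot(y+b)\big).$$

The next proposition is the main analytic step. It is analogous to the rationality of inner functions that are continuous on the closed polydisc (Rudin & Stout, 1965). The discs $q\mapsto(qy-x,q,q\bar x-\bar y)$ are of the kind used in split-signature twistor theory (LeBrun & Mason, 2007). We use three classical results.

- **(E)** Let $O\subset\mathbb R^d$ be open, and let $V$ be the intersection of an open cone with a ball centered at $0$. A function that is continuous on $(O+iV)\cup O\cup(O-iV)$ and holomorphic on $O\pm iV$ extends holomorphically to a neighborhood of $O$ (Rudin, 1971).
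- **(Q)** A meromorphic function on a domain of $\mathbb C^d$ is a quotient of two holomorphic functions on that domain (Kajiwara & Sakai, 1967).
- **(L)** Meromorphic functions extend across analytic sets of codimension at least two, and every meromorphic function on $\mathbb{CP}^d$ is rational (Griffiths & Harris, 1978).

**Proposition A.1.** *Let $J_1,J_2$ be nonzero finite-rank operators, and put $f_j(u,q)=\operatorname{tr}(D(u)\Gamma(q)J_j)$. If $|f_1|=|f_2|$ for all $u\in\mathbb C^n$ and $|q|=1$, then $K[J_1]/K[J_2]$ is a rational function of $(u,q,v)$.*

*Proof.* Let $m_j(x,y,q)$ be the left side of (9) for $J_j$. It is continuous for $|q|\le1$. When $|q|=1$, the Weyl relations give

$$m_j(x,y,q)=c\,f_j(qy-x,q), \tag{10}$$

where $|c|=1$ and $c$ does not depend on $j$. For each such $q$, the function $f_j(\cdot,q)=\chi_{\Gamma(q)J_j}$ is not identically zero. Hence neither kernel vanishes identically, and $h:=K[J_1]/K[J_2]$ is a nonzero meromorphic function on $\{|q|<1\}$.

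Embed $(u,q,v)$ in $\mathbb{CP}^{2n+1}$ as $[u:q:v:1]$, and define the antiholomorphic involution

$$\iota[u:q:v:w]=[-\bar v:\bar w:-\bar u:\bar q].$$

It exchanges $\{|q|<|w|\}$ and $\{|q|>|w|\}$. On the second set, define the meromorphic function $h^*:=1/\overline{h\circ\iota}$. We show that $h$ and $h^*$ continue each other. Near $\{|q|=1,\ w=1\}$ we use local coordinates $\tau\in\mathbb C$ and $\zeta=(\zeta_1,\zeta_2)\in\mathbb C^{2n}$, given by

$$q=e^{2i\tau},\qquad u=e^{i\tau}(\zeta_1+i\zeta_2),\qquad v=-e^{i\tau}(\zeta_1-i\zeta_2).$$

In these coordinates $\iota$ is complex conjugation, and $|q|<1$ means $\operatorname{Im}\tau>0$.

*Step 1: continuation near a real point.* For $|q|<1$, the equations $u=qy-x$ and $v=q\bar x-\bar y$ have the solution

$$x=-\frac{u+q\bar v}{1-|q|^2},\qquad y=\bar qx-\bar v.$$

Here $1-|q|^2=1-e^{-4\operatorname{Im}\tau}$ and

$$u+q\bar v=e^{i\tau}\big[(\zeta_1+i\zeta_2)-e^{-2\operatorname{Im}\tau}(\bar\zeta_1+i\bar\zeta_2)\big].$$

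So $x$ and $y$ stay bounded on bounded parts of the wedge $|\operatorname{Im}\zeta|<\operatorname{Im}\tau$.

Fix a real $\tau_0$. Choose a real $\zeta_0$ and a bounded real neighborhood $O$ of $(\tau_0,\zeta_0)$ such that $f_2(u,q)\ne0$ on $\overline O$. Consider any sequence in the wedge that tends to a point of $\overline O$. Along a subsequence, $x$ and $y$ converge. By (10), the pair $(m_1,m_2)$ then tends to $c(f_1,f_2)$, evaluated at the limit point.

Since $h=m_1/m_2$, it follows that $h$ is holomorphic and zero-free in the wedge near $O$. It also extends continuously to $O$, with the unimodular values $f_1/f_2$. Therefore $h^*$ has the same boundary values from the opposite wedge.

By (E) and the identity theorem, $h$ and $h^*$ extend to a single holomorphic function on $\mathbb D\times\mathbb B$, where $\mathbb D$ is a disc about $\tau_0$ and $\mathbb B$ is a polydisc about $\zeta_0$.

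*Step 2: continuation to all $\zeta$.* We now have a meromorphic function on the domain

$$\Omega=\big((\mathbb D\setminus\mathbb R)\times\mathbb C^{2n}\big)\cup(\mathbb D\times\mathbb B).$$

Every holomorphic function on $\Omega$ extends to $\mathbb D\times\mathbb C^{2n}$, by the following argument of Hartogs. Expand it as $\sum_kc_k(\tau)(\zeta-\zeta_0)^k$. By the Cauchy estimates, the subharmonic functions $|k|^{-1}\log|c_k|$ are locally uniformly bounded above on $\mathbb D$. As $|k|\to\infty$, they tend to $-\infty$ locally uniformly on $\mathbb D\setminus\mathbb R$. The sub-mean-value inequality on discs shows that they do so locally uniformly on all of $\mathbb D$. Hence the series converges locally uniformly on $\mathbb D\times\mathbb C^{2n}$.

By (Q), our meromorphic function extends to $\mathbb D\times\mathbb C^{2n}$ as well.

*Step 3: rationality.* The point $\tau_0$ was arbitrary. The extensions agree on overlaps, because they agree where $|q|\ne1$. So $h$ extends meromorphically to the complement of $\{q=w=0\}$ in $\mathbb{CP}^{2n+1}$. The omitted set has codimension two, and (L) completes the proof. □

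### A.2 Solving the cross relation

From now on, $F$ and $G$ are the Bargmann functions of $\phi$ and $\psi$.

**Proposition A.2.** *Assume the hypothesis of Lemma 2.4(a) or (b), and suppose that $\psi\notin\mathbb C\phi$. Then $F=pe^\Phi$ and $G=\tilde pe^\Phi$, where $p,\tilde p,\Phi$ are polynomials, $\deg\Phi\le2$, and $\|e^\Phi\|<\infty$.*

*Proof.* Let $U=D(z)\Gamma(M)$ with $M$ unitary. By (1),

$$\operatorname{tr}(SUTU^*)=\pi^{-n}\int\chi_S(-\alpha)\chi_T(M^{-1}\alpha)\,e^{\alpha\cdot\bar z-\bar\alpha\cdot z}\,d\alpha.$$

By (5), the integrand is unchanged when $S$ and $T$ are exchanged. Hence

$$\operatorname{tr}(SUTU^*)=\operatorname{tr}(TUSU^*). \tag{11}$$

Fix $M$ and write $\Gamma=\Gamma(M)$. We apply (11) to $U=D(u)\Gamma(q)\Gamma$ with $|q|=1$. Put $R=G/F$, $A=\nabla F/F$ and $v'=M^\top v$. By (8),

$$K_{G,\Gamma F}(u,q,v)=G^\sharp(u)F(v')+q\,\nabla G^\sharp(u)\cdot M\nabla F(v')+O(q^2).$$

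Let $B=\nabla R/R$ in case (a) and $B=\nabla R$ in case (b). Define

$$H_M(u,v):=B^\sharp(u)\cdot MA(v)-A^\sharp(u)\cdot MB(v).$$

In case (a), equation (11) says that $|\langle\psi,U\phi\rangle|=|\langle\phi,U\psi\rangle|$. By Proposition A.1, the function

$$\frac{K_{G,\Gamma F}}{K_{F,\Gamma G}}=\frac{R^\sharp(u)}{R(v')}\Big(1+qH_M(u,v')+O(q^2)\Big)$$

is rational.

In case (b), equation (11) says that $\operatorname{Re}(\bar f\tilde f)=0$, where $f=\langle\phi,U\phi\rangle$ and $\tilde f=\langle\psi,U\phi\rangle-\langle\phi,U\psi\rangle$. Equivalently, $|f+\tilde f|=|f-\tilde f|$. Apply Proposition A.1 to the two operators $\Gamma(S\pm S')$, where $S'=|\phi\rangle\langle\psi|-|\psi\rangle\langle\phi|$. They are nonzero because $S'$ is skew-Hermitian. The resulting rational function $h$ is not identically $-1$, because $K_{F,\Gamma F}\not\equiv0$. Therefore

$$\frac{h-1}{h+1}=\frac{K_{G,\Gamma F}-K_{F,\Gamma G}}{K_{F,\Gamma F}}=R^\sharp(u)-R(v')+qH_M(u,v')+O(q^2)$$

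is rational.

In both cases the Taylor coefficients in $q$ are rational in $(u,v)$. The constant term shows that $R$ is rational, and hence so is $B$. The linear term shows that $H_M$ is rational. Since $H_M$ is linear in $M$ and the unitary matrices span all matrices,

$$B_i^\sharp(u)A_j(v)-A_i^\sharp(u)B_j(v)\quad\text{is rational for all }i,j. \tag{12}$$

As $R$ is not constant, some $B_i$ is not identically zero. Fixing a generic $u$ in (12) shows that every $A_j=\partial_jF/F$ is rational.

The zero set of $F$ therefore lies in the zero set of a common denominator of the $A_j$. Irreducible algebraic hypersurfaces are analytically irreducible, so $F$ has the zero divisor of a polynomial $p$. Thus $F=pe^\Phi$ with $\Phi$ entire. The functions $\nabla\Phi=A-\nabla p/p$ and $\tilde p:=Rp=Ge^{-\Phi}$ are both entire and rational, so they are polynomials. The bound $|F|\le e^{|z|^2/2}$ forces $\deg\Phi\le2$.

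Finally, the quadratic part of $2\operatorname{Re}\Phi-|z|^2$ is negative definite. Otherwise $|F|^2e^{-|z|^2}$ would fail to be integrable on almost every real line in some direction. □

The next computation handles the single-mode case. The parameter $\lambda$ is needed only for Theorem 2.7.

**Proposition A.3.** *Let $p,\tilde p$ be monic polynomials in one variable, let $\lambda>0$, and let $r$ be a rational function. Suppose that*

$$K_{\tilde p,\tilde p}(u,1,v)=r(uv)\,K_{p,p}(u,\lambda,v).$$

*Then either $p$ and $\tilde p$ are both monomials, or $\lambda=1$ and $\tilde p=p$.*

*Proof.* Let $d=\deg p$, $\tilde d=\deg\tilde p$ and $k=\tilde d-d$. Fix a generic $v$ and let $u\to\infty$. The two kernels are asymptotic to $u^{\tilde d}\tilde p(v)$ and $u^dp(v)$. Since both polynomials are monic, this forces $r(x)\sim x^k$ and $\tilde p(v)=v^kp(v)$. We may therefore assume that $p$ is not a monomial.

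Write $A=p'/p$, so that $A(v)=d/v+\kappa/v^2+\cdots$ at infinity. By (8),

$$\log\frac{K_{p,p}(u,\lambda,v)}{p^\sharp(u)p(v)}=\frac{\lambda dA}{u}+\frac1{u^2}\Big(\lambda\bar\kappa A+\frac{\lambda^2d}2\big((d-1)A'-A^2\big)\Big)+O(u^{-3}),$$

where $A=A(v)$. The same formula holds for $\tilde p$, with the same $\kappa$ and with $(\lambda,d,A)$ replaced by $(1,\tilde d,A+k/v)$. The difference of the two expansions is $\log(r(uv)/(uv)^k)$, a power series in $1/(uv)$.

The terms in $u^{-1}$ show that $(\tilde d-\lambda d)A$ is a constant multiple of $1/v$. Since $p$ is not a monomial, $\tilde d=\lambda d>0$. If $\lambda=1$, then $k=0$ and we are done.

Suppose that $\lambda\ne1$. Substitute $k=(\lambda-1)d$ into the terms in $u^{-2}$ and divide by $\lambda-1$. This gives

$$\bar\kappa\Big(\frac dv-A\Big)+\frac{\tilde d}2\Big(A'+A^2-\frac{2dA}v\Big)=\frac c{v^2}$$

for a constant $c$. Let $j<d$ be the order of vanishing of $p$ at $0$. Expanding at $0$ and at infinity, we obtain

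$$\frac{\tilde d}2(j^2-j-2dj)=c=-|\kappa|^2-\frac{\tilde d}2(d^2+d).$$

Hence $|\kappa|^2=-\frac{\tilde d}2(d-j)(d-j+1)<0$, which is impossible. □

*Proof of Lemma 2.4.* Suppose that $\psi\notin\mathbb C\phi$. Then $T$ is not a multiple of $S$ in either case.

In Proposition A.2, $e^\Phi$ is a multiple of a pure Gaussian state $D(z_0)V|0\rangle$. Here $V$ is a metaplectic operator, so $V^*D(\alpha)V=D(L\alpha)$ for a real-linear symplectic map $L$ (Folland, 1989). Multiplication by $p$ is the operator $p(a^\dagger)$, and conjugating it by $D(z_0)V$ gives a polynomial in $a$ and $a^\dagger$. Consequently,

$$F=D(z_0)VF_0,\qquad G=D(z_0)VG_0,$$

with polynomials $F_0$ and $G_0$. Let $d=\deg F_0$, and let $F_d$ be the homogeneous part of $F_0$ of degree $d$.

Put $u=L\alpha$ and $v=-\overline{L\alpha}$. This identifies complex polynomials in $(\operatorname{Re}\alpha,\operatorname{Im}\alpha)$ with $\mathbb C[u,v]$, and $\varrho:=|\alpha|^2$ becomes a nondegenerate quadratic form in $(u,v)$. Apply (9) with $x=0$ and $q\to1$. Up to a common nowhere-vanishing factor, $\chi_S$ equals the polynomial $\Pi=K_{F_0,F_0}(u,1,v)$, and $\chi_T$ equals

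$$\tilde\Pi=\begin{cases}K_{G_0,G_0}(u,1,v)&\text{in case (a)},\\ (K_{F_0,G_0}+K_{G_0,F_0})(u,1,v)&\text{in case (b)}.\end{cases}$$

So $\Pi$ and $\tilde\Pi$ satisfy (5). Averaging over $\alpha'$ on the sphere gives

$$r_1(\varrho)\,\tilde\Pi=r_2(\varrho)\,\Pi \tag{13}$$

with polynomials $r_1,r_2$ in one variable and $r_1(0)\ne0$. After cancellation we may take them coprime. By Bézout's identity, $r_1(\varrho)$ divides $\Pi$ and $r_2(\varrho)$ divides $\tilde\Pi$.

*Case 1: $n\ge2$, or $n=1$ and $L$ is not a rotation.* Suppose that $r_1$ is not constant. Then $\varrho$ divides the top-degree part $F_d^\sharp(u)F_d(v)$ of $\Pi$. Each irreducible factor of this product involves only $u$ or only $v$. Being nondegenerate, $\varrho$ must be a linear form in $u$ times a linear form in $v$. It then has rank two, so $n=1$ and $|\alpha|^2$ is proportional to $|L\alpha|^2$. Since $\det L=1$, this makes $L$ a rotation, a contradiction. Hence $r_1$ is constant.

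In case (a), the same argument applied to $\tilde\Pi$ shows that $r_2$ is constant.

In case (b), suppose that $\deg r_2=k\ge1$. The top-degree part of $\tilde\Pi$ is then a nonzero multiple of the nonnegative function $|\alpha|^{2k}|F_d(\overline{L\alpha})|^2$. Its average under $(u,v)\mapsto(e^{it}u,e^{-it}v)$ is therefore nonzero. So $\tilde\Pi$ contains a monomial of degree $d+k$ in both $u$ and $v$. But by definition, every monomial of $\tilde\Pi$ has degree at most $d$ in $u$ or in $v$. Thus $r_2$ is constant here too.

In both cases $T$ is a multiple of $S$, a contradiction.

*Case 2: $n=1$ and $L$ is a rotation.* Absorb $V$ into $F_0$ and $G_0$, so that $\varrho=-uv$. By (13), $\tilde\Pi=r(uv)\Pi$ with $r$ rational.

In case (a), Proposition A.3 with $\lambda=1$ shows that $F_0$ and $G_0$ are multiples of monomials. This is the exceptional alternative.

In case (b), subtract a multiple of $F_0$ from $G_0$ to remove its term of degree $d$. This changes $r$ by an additive constant. It leaves $G_0\ne0$, of some degree $\tilde d\ne d$. Now let $u\to\infty$. If $\tilde d>d$, then $r(uv)\sim c\,u^{\tilde d-d}$ with $c\ne0$ independent of $v$. If $\tilde d<d$, then $r(uv)\to G_0(v)/F_0(v)$, which is not constant. Both behaviors are impossible for a rational function of $uv$. □

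### A.3 Identifiability

For any $\psi,\phi,\mu,\nu$, put

$$\Delta:=\hat P_{\psi,\theta}\hat P_{\phi,\theta'}-\hat P_{\phi,\theta}\hat P_{\psi,\theta'},\qquad e_\theta:=\hat\mu\hat P_{\phi,\theta}-\hat\nu\hat P_{\psi,\theta},$$

all evaluated at the same $t$. Then

$$\hat\mu\,\Delta=\hat P_{\psi,\theta}\,e_{\theta'}-\hat P_{\psi,\theta'}\,e_\theta. \tag{14}$$

*Proof of Theorem 2.5.* By (6), every $e_\theta$ vanishes. By (14), Assumption 2.2 and continuity, $\Delta=0$ for all $t,\theta,\theta'$. By (2), this is the cross relation for $|\phi\rangle\langle\phi|$ and $|\psi\rangle\langle\psi|$. Apply Lemma 2.4(a). □

*Proof of Theorem 2.7.* The same argument gives

$$\chi_\psi(\alpha)\chi_\phi(\alpha'/g)=\chi_\phi(\alpha/g)\chi_\psi(\alpha')\qquad(|\alpha|=|\alpha'|).$$

Let $d=\deg F$ and $p(z)=F(z/g)$. By (8) and (9), $\chi_\phi(\alpha/g)$ is a radial Gaussian times $K_{p,p}(\alpha,g^2,-\bar\alpha)$. On each circle about the origin this is a trigonometric polynomial of degree at most $d$, and it vanishes identically on only finitely many circles. Hence $\chi_\psi$ is a trigonometric polynomial of degree at most $d$ on all but finitely many circles.

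The function $\langle k|D(\alpha)|l\rangle$ is a pure angular harmonic of order $k-l$. So (1) gives $\langle k|\psi\rangle\langle\psi|l\rangle=0$ whenever $|k-l|>d$. Thus $G$ is a polynomial.

Averaging as in (13) now gives $K_{G,G}(u,1,v)=r(uv)K_{p,p}(u,g^2,v)$ with $r$ rational. Since $p$ is not a multiple of a monomial, Proposition A.3 yields $g=1$ and $G\in\mathbb CF$. □

*Proof of Proposition 3.1.* Suppose that $\psi$ produces the same data with some noise law. The argument of (14), with $t\in\mathbb R^n$, gives (5) whenever $|\alpha_j|=|\alpha_j'|$ for all $j$. Hence (11) holds for diagonal unitary $M$. The proof of Proposition A.2 then shows that $R$ is rational and that (12) holds for $i=j$. If some $B_j$ were not identically zero, $A_j$ would be rational. So $B=0$ and $R$ is constant. □

### A.4 Finitely many shots

**Proposition A.4.** *Suppose that Assumption 2.8 holds with $m=|\Theta|=o(\sqrt N)$, and that the slices $P_{\phi,\theta}$, $\theta\in\Theta$, have uniformly bounded third absolute moments. Put $\mu_N=N^{-1}\sum_i\delta_{Z_i}$. Then*

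$$\varepsilon_N:=\max_{\theta\in\Theta}W_1(Q_{\theta,N},\,P_{\phi,\theta}*\mu_N)=O_{\mathbb P}(m/\sqrt N).$$

*Proof.* Let $\bar Q_\theta=P_{\phi,\theta}*\mu_N$ and $\tilde Q_\theta=\frac mN\sum_i\mathbf 1\{\theta_i=\theta\}\delta_{Y_i}$. Let $w_\theta$ be the total mass of $\tilde Q_\theta$. For a Borel set $I$, the variables $m\mathbf 1\{\theta_i=\theta,\,Y_i\in I\}-P_{\phi,\theta}(I-Z_i)$ are martingale differences. Their conditional variances are at most $mP_{\phi,\theta}(I-Z_i)$. Therefore

$$\mathbb E\max_\theta|\tilde Q_\theta(I)-\bar Q_\theta(I)|\le\Big(\frac mN\sum_\theta\mathbb E\,\bar Q_\theta(I)\Big)^{1/2}.$$

Taking $I=\mathbb R$ gives $\max_\theta|w_\theta-1|=O_{\mathbb P}(m/\sqrt N)$.

Next take $I_y=(-\infty,y]$ for $y<0$ and $I_y=(y,\infty)$ for $y\ge0$. By the moment bounds, the right side is at most $CmN^{-1/2}(1+|y|)^{-3/2}$, which is integrable in $y$. When $w_\theta>0$ we have $Q_{\theta,N}=\tilde Q_\theta/w_\theta$, and so

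$$w_\theta\,W_1(Q_{\theta,N},\bar Q_\theta)\le\int|\tilde Q_\theta(I_y)-\bar Q_\theta(I_y)|\,dy+|w_\theta-1|\int|y|\,d\bar Q_\theta.$$

The last integral is $O_{\mathbb P}(1)$ uniformly in $\theta$, and the claim follows. □

*Proof of Theorem 2.9.* Taking $\nu=\mu_N$ gives $\mathcal L_{\Theta_N}(\phi)\le\varepsilon_N$, which proves the first assertion.

For the second, we first prove a deterministic claim. Let $\Theta_k=-\Theta_k$ be $\delta_k$-dense with $\delta_k\to0$, and let $\sup_k\int e^{c_0|x|}d\mu_k<\infty$. We claim that

$$\max_{\theta\in\Theta_k}W_1(P_{\psi_k,\theta}*\nu_k,\,P_{\phi,\theta}*\mu_k)\to0\quad\Longrightarrow\quad|\langle\psi_k,\phi\rangle|\to1. \tag{15}$$

Discard finitely many $k$, so that the distances are bounded. By (3), there is a nondecreasing function $\omega$, tending to $0$ at $0$, such that

$$|\hat P_{\psi_k,\theta}(t)\hat\nu_k(t)-1|\le\omega(|t|)\qquad(\theta\in\Theta_k).$$

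Replacing $\theta$ by $-\theta$ conjugates $\hat P_{\psi_k,\theta}$. Averaging the two bounds gives $|\operatorname{Re}\hat P_{\psi_k,\theta}(t)|\ge1-\omega(|t|)$. By continuity from $t=0$, this real part is positive as long as $\omega(|t|)<1$. For such $t$,

$$\|D(it\theta/\sqrt2)\psi_k-\psi_k\|^2\le2\omega(|t|).$$

For large $k$, the set $\Theta_k$ contains a real basis of $\mathbb C^n$ close to a fixed orthonormal one. The Weyl relations then give $\sup_k\|D(\alpha)\psi_k-\psi_k\|\to0$ as $\alpha\to0$. A bounded subset of $L^2$ that is equicontinuous under both translations and modulations is precompact (Pego, 1985). So $(\psi_k)$ is precompact. The bounds above also give $\hat\nu_k(t)\to1$ uniformly in $k$ as $t\to0$, so $(\nu_k)$ is tight.

Any subsequence therefore has a further subsequence along which $\psi_k\to\psi$ in norm, while $\nu_k\to\nu$ and $\mu_k\to\mu$ weakly. The limit $\mu$ has an exponential moment and so satisfies Assumption 2.2. Each $\theta\in\mathbb S$ is a limit of points $\theta_k\in\Theta_k$, and $\chi_{\psi_k}\to\chi_\psi$ uniformly. Passing to the limit in (3) gives (6). By Theorem 2.5, $\psi\in\mathbb C\phi$, which proves (15).

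It follows from (15) that for all $M_1,\epsilon>0$ there is $\delta>0$ with the following property. If $\Theta=-\Theta$ is $\delta$-dense, $\int e^{c_0|x|}d\mu\le M_1$, and the distance in (15) is at most $\delta$, then the infidelity is at most $\epsilon$.

Apply this with $\mu=\mu_N$. By Markov's inequality, the moment condition fails with probability at most $M_0/M_1$. The infimum of the distance over $\nu$ is at most $\mathcal L_{\Theta_N}(\psi_N)+\varepsilon_N$, which tends to zero in probability. Letting $N\to\infty$ and then $M_1\to\infty$ completes the proof. □

*Proof of Theorem 2.10.* Let $\mathcal H$ be the space of Hermitian operators on $E$. Using (2), extend the definition of $\Delta$ to

$$\Delta_{t,\theta,\theta'}(S,T)=\chi_T(it\theta/\sqrt2)\,\chi_S(it\theta'/\sqrt2)-\chi_S(it\theta/\sqrt2)\,\chi_T(it\theta'/\sqrt2).$$

These are bilinear forms on $\mathcal H$, so they span a finite-dimensional space. Choose finitely many of them that form a basis of this space. By continuity, there is $\delta>0$ such that they remain a basis when their settings are moved by at most $\delta$. Hence, if $\Theta$ is $\delta$-dense, the vanishing of $\Delta_{t,\theta,\theta'}(S,T)$ for all $t$ and all $\theta,\theta'\in\Theta$ implies (5).

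For $E=\operatorname{span}\{|0\rangle,\dots,|d\rangle\}$, the same implication holds whenever $|\Theta|\ge2d+1$, because $\Delta$ is a trigonometric polynomial of degree at most $d$ in each phase.

By the exponential moments, $\Delta$ is real-analytic in $t\in\mathbb R$. So it suffices to have vanishing for $|t|\le t_0:=1/(2b)$. Fix $S=|\phi\rangle\langle\phi|$ and define the seminorm

$$[T]:=\max\big\{|\Delta_{t,\theta,\theta'}(S,T)|:\ |t|\le t_0,\ \theta,\theta'\in\Theta\big\}.$$

Then $[S]=0$, and $[T]=0$ implies (5).

We may assume that $\dim E\ge2$. Up to a phase, write $\psi=\cos\tau\,\phi+\sin\tau\,\xi$, where $\tau\in[0,\pi/2]$ and $\xi\in E$ is a unit vector orthogonal to $\phi$. Then $|\psi\rangle\langle\psi|=\cos^2\tau\,S+\sin\tau\,T_{\tau,\xi}$, where

$$T_{\tau,\xi}=\cos\tau\,\big(|\xi\rangle\langle\phi|+|\phi\rangle\langle\xi|\big)+\sin\tau\,|\xi\rangle\langle\xi|.$$

The continuous function $[T_{\tau,\xi}]$ never vanishes. This follows from Lemma 2.4(a) when $\tau>0$ and from Lemma 2.4(b) when $\tau=0$. By compactness, it is at least some $c>0$. Therefore

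$$\big[\,|\psi\rangle\langle\psi|\,\big]\ge c\sin\tau=c\sqrt{1-|\langle\psi,\phi\rangle|^2}.$$

On the other hand, $|\hat\mu(t)|\ge1-b|t|\ge1/2$ for $|t|\le t_0$. So (3) and (14) give, for every $\nu$,

$$\big[\,|\psi\rangle\langle\psi|\,\big]\le4t_0\max_{\theta\in\Theta}W_1(P_{\psi,\theta}*\nu,\,P_{\phi,\theta}*\mu).$$

The triangle inequality and the infimum over $\nu$ yield (7), with $C=(4t_0/c)^2$.

Finally, apply (7) with $\mu=\mu_N$. A minimizer to within $N^{-1/2}$ has loss at most $\varepsilon_N+N^{-1/2}$, and $\varepsilon_N=O_{\mathbb P}(N^{-1/2})$ by Proposition A.4. The condition $\int|x|\,d\mu_N\le b$ fails with probability at most $M_0/(c_0b)$. Since $b$ is arbitrary, the infidelity is $O_{\mathbb P}(1/N)$. □
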